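# Stabilization of 1D Quasilinear Hyperbolic Balance Laws under General Actuation and a Sharp Regularity Threshold

Claude

*Autonomous unpublished manuscript*

**Abstract.** Braun, Auriol and Brivadis stabilized linear hyperbolic balance laws with arbitrary boundary and in-domain actuation, assuming a Fattorini–Hautus condition and a stable principal part. We extend their theorem to quasilinear systems, remove the assumption on the principal part, and measure the state at one boundary only. The systems are smooth and smoothly diagonalizable, with constant nonzero speeds at equilibrium and no linear in-domain coupling between equal speeds. The result involves two numbers attached to the linearization: its uniform Hautus margin $\omega_H$, and the growth rate $\gamma$ of its boundary reflections taken in absolute value. If $\omega_H>0$ and $k\ge1$ is an integer with $k>1+\gamma/\omega_H$, a linear time-invariant controller yields global classical solutions, decaying exponentially in $C^1$, for all compatible data that are small in $C^k$. The condition $\omega_H>0$ is necessary for local stabilization with an $L^2$ estimate. The threshold on $k$ is optimal as a function of $(\gamma,\omega_H)$: for every $\gamma\ge0$ and finite $\omega_H>0$, there is a plant in which, below the threshold, arbitrarily small data form a shock whatever the input.

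## I. Introduction

Canals, pipelines and road traffic are described by quasilinear hyperbolic balance laws, often posed on networks with few actuators [3]. For linear systems, Braun, Auriol and Brivadis [1, Theorem 3.1] gave one design for all actuator configurations. It combines backstepping, an Integral Difference Equation (IDE) and the corona method of [2]. It uses the full state, and it requires that the plant be stable once its in-domain couplings are deleted.

The quasilinear results known to us impose dissipativity or a particular actuation. Dissipativity conditions give stability in $C^1$ [4], [6] or in Sobolev spaces [5], [7]. Backstepping gives stabilization in $H^2$ when one boundary is fully actuated [8], [9]. A linear design does not automatically carry over. Coron and Nguyen [10] showed that a quasilinear system with an exponentially stable linearization can fail to be exponentially stable in $C^1$, because state-dependent speeds destroy cancellations between reflected waves.

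We determine how much regularity overcomes this obstruction. For the systems of Section II, we prove three results.

1. If $\omega_H>0$, a linear output feedback stabilizes, from $C^k$ to $C^1$, every quasilinear plant with the given linearization, provided $k>1+\gamma/\omega_H$. The hypotheses of [1] imply $\omega_H>0$, and they are strictly stronger.
2. No control strategy achieves an $L^2$ decay rate larger than $\omega_H$.
3. The threshold $1+\gamma/\omega_H$ cannot be lowered, even under the hypotheses of [1].

The linear part of the argument follows the classical factorization approach [11], [12] and the corona viewpoint of [2]. Related linear results include the controllability criteria of [13] and the dynamic controllers of [14]. Playing a decaying low norm against a growing high norm is a classical device in small-data theory; see [15]. Our counterexample exploits the mechanism of [10].

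The additional ingredient is a particular choice of Bézout factors. A stabilizing controller generally acts at all frequencies, so it may speed up the growth of high derivatives. We postpone its pointwise delays until this effect is negligible. This is why the threshold depends on the plant alone.

Section II formulates the problem, and Section III states the results. Section IV derives an IDE, and Section V constructs the gains and proves the main theorem. Section VI treats networks, and Section VII gives the counterexample. The appendices contain the technical proofs.

**Notation.** The spectral radius is $\rho$, and $K^{\rm abs}=(|K_{ij}|)$. Given $\omega$, we write $\|u\|_{p,T}$ for the $L^p$ norm of $e^{\omega t}u$ on $(0,T)$ or on $(0,T)\times(0,1)$.

For $a\in\mathbb R$, $\mathcal M_a$ is the convolution Banach algebra of measures on $[0,\infty)$ that have no singular continuous part and satisfy $\|\mu\|_a=\int e^{-at}d|\mu|<\infty$. Products of measures are convolutions. The Laplace transform of $\mu$ is $\widehat\mu$, and its atomic part is $\mu_{\rm at}$. Both $\mu\mapsto\mu_{\rm at}$ and $\mu\mapsto\mu(\{0\})$ are continuous algebra homomorphisms. The same notation is used for matrices. In $\mu*u$, the signal $u$ is set to zero for $t<0$.

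## II. Problem Formulation

### A. System considered

For $t>0$ and $x\in[0,1]$, consider

$$
\begin{cases}
\partial_tw+A(x,w)\partial_xw=F(x,w,U(t)),\\
w^+(t,0)=G_0(w^-(t,0),U(t)),\\
w^-(t,1)=G_1(w^+(t,1),U(t)),
\end{cases}\tag{1}
$$

where $w=\operatorname{col}(w^+,w^-)\in\mathbb R^{n+m}=\mathbb R^N$ and $U\in\mathbb R^d$. The maps $A,F,G_0,G_1$ are $C^\infty$ near $(w,U)=0$, and $F,G_0,G_1$ vanish at $(w,U)=0$. The matrix

$$A(x,0)=\Lambda=\operatorname{diag}(\lambda_1,\dots,\lambda_N)=\operatorname{diag}(\Lambda^+,-\Lambda^-)$$

is constant, with $\Lambda^\pm>0$. Put $\tau_i=1/|\lambda_i|$.

With $w_{\rm in}=\operatorname{col}(w^+(t,0),w^-(t,1))$ and $w_{\rm out}=\operatorname{col}(w^+(t,1),w^-(t,0))$, the linearization is the system of [1]:

$$
\partial_tw+\Lambda\partial_xw=\Sigma(x)w+h(x)U,\qquad w_{\rm in}=Kw_{\rm out}+BU,\tag{2}
$$

where $K=\begin{pmatrix}0&Q\\R&0\end{pmatrix}$ and $B=\operatorname{col}(B_0,B_1)$.

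The adjoint of its generator on complex $L^2$ is $\mathcal A^*\varphi=\Lambda\varphi'+\Sigma^*\varphi$. Its domain consists of the $\varphi\in H^1$ with $\Lambda^-\varphi^-(0)=Q^*\Lambda^+\varphi^+(0)$ and $\Lambda^+\varphi^+(1)=R^*\Lambda^-\varphi^-(1)$. Set

$$\operatorname{tr}\varphi=\operatorname{col}(\Lambda^+\varphi^+(0),\Lambda^-\varphi^-(1)),\qquad \mathcal B^*\varphi=B^*\operatorname{tr}\varphi+\int_0^1h^*\varphi\,dx.$$

For $w\in H^1$ and $\varphi\in D(\mathcal A^*)$, integration by parts gives

$$
\langle-\Lambda w'+\Sigma w+hU,\varphi\rangle=\langle w,\mathcal A^*\varphi\rangle+\langle U,\mathcal B^*\varphi\rangle+\langle w_{\rm in}-Kw_{\rm out}-BU,\operatorname{tr}\varphi\rangle.\tag{3}
$$

### B. Stabilization objective

We seek a feedback under which small regular data give global, exponentially decaying classical solutions. For necessary conditions we use a weaker notion, which allows open-loop inputs.

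**Definition 2.1.** Plant (1) is *locally stabilizable at rate $\omega>0$* if there is a constant $C$ with the following property. For each $\psi\in C_c^\infty((0,1),\mathbb R^N)$ and all small $\varepsilon>0$, some continuous input produces a global $C^1$ solution with $w(0)=\varepsilon\psi$ and

$$\|w\|_{2,\infty}+\|U\|_{2,\infty}\le C\|w(0)\|_{L^2},$$

and $\sup_t(\|w(t)\|_{C^1}+|U(t)|)\to0$ as $\varepsilon\to0$.

### C. Assumptions

The following structural assumption holds throughout.

**Assumption 2.1.** Near $w=0$, $A=L^{-1}DL$, where $L$ and $D$ are smooth, $D$ is real diagonal, and $L(x,0)=I$. Moreover, $\Sigma_{ij}=0$ whenever $\lambda_i=\lambda_j$.

In [1] the speeds are distinct and the state is normalized so that $\Sigma_{ii}=0$. Assumption 2.1 is then automatic.

The *Hautus margin* $\omega_H$ is the supremum of the $\omega\in\mathbb R$ for which there is $C$ such that

$$
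\|\varphi\|_{L^2}\le C\big(\|(s-\mathcal A^*)\varphi\|_{L^2}+|\mathcal B^*\varphi|\big),\qquad \varphi\in D(\mathcal A^*),\quad\operatorname{Re}s\ge-\omega.\tag{4}
$$

**Assumption 2.2.** $\omega_H>0$, the value $+\infty$ being allowed.

The two hypotheses of [1] imply this assumption, as the next result shows. It is proved in Appendix B.

**Proposition 2.1.** Suppose that (2), with $\Sigma=0$ and $U=0$, is exponentially stable in $L^2$ at rate $\omega_1>0$. Suppose also that $\ker(s-\mathcal A^*)\cap\ker\mathcal B^*=\{0\}$ for $\operatorname{Re}s>-\omega_2$, where $\omega_2>0$. Then $\omega_H\ge\min(\omega_1,\omega_2)$.

Finally, with $\Theta_a=\operatorname{diag}(e^{-a\tau_i})$, define the *reflection exponent*

$$\gamma=\inf\{a\in\mathbb R:\rho(K^{\rm abs}\Theta_a)<1\}\in[-\infty,\infty).$$

The inequality $\gamma<0$ is the classical $C^1$ dissipativity condition $\rho(K^{\rm abs})<1$ of [4]. We do not assume it.

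## III. Control Design and Main Result

### A. Control law structure

A gain is *admissible* if it is a real matrix measure made of finitely many atoms in $(0,\infty)$ and a density in $C_c^\infty(0,\infty)$. Given admissible gains $f,g,\ell$ supported in $(0,S)$, the controller is

$$
\begin{aligned}
\xi(t)&=\int f(d\eta)\,\xi(t-\eta)+\int\ell(d\eta)\,z(t-\eta),\\
U(t)&=\int g(d\eta)\,\xi(t-\eta)+\theta(t).
\end{aligned}\tag{5}
$$

The only measurement is $z(t)=w^-(t,0)$, $t\ge0$. The start-up signal $\theta$ vanishes for $t>S$. Like the dynamic extension in [8], it serves to meet the compatibility conditions.

As in [1], the controller is a transport system. Its state

$$Y(t,\eta)=\operatorname{col}(\xi(t-\eta),z(t-\eta),\theta(t+S-\eta)),\qquad 0\le\eta\le S,$$

satisfies $\partial_tY+\partial_\eta Y=0$ and $Y(t,0)=\operatorname{col}(\xi(t),w^-(t,0),0)$. By (5), $\xi(t)$ and $U(t)$ are linear functionals of $Y(t)$.

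A pair $(w_0,Y_0)\in C^k$ is *compatible* if the boundary conditions for $w$ and $Y$, and their first $k$ time derivatives, hold at $t=0$. Here time derivatives are computed from the equations.

### B. Main result

**Theorem 3.1.** Under Assumptions 2.1 and 2.2, let $0<\omega<\omega_H$ and $\beta>\max(\gamma,-\omega)$. There are admissible gains, depending only on (2), $\omega$ and $\beta$, with the following properties.

(i) For $1\le p\le\infty$ and $(w_0,Y_0)\in L^p$, the linear closed loop (2), (5) has a unique solution along characteristics, and

$$
\sup_{t\ge0}e^{\omega t}\|(w,Y)(t)\|_{L^p}+\|w\|_{p,\infty}+\|U\|_{p,\infty}\le C\|(w_0,Y_0)\|_{L^p}.\tag{6}
$$

(ii) Take any plant (1) satisfying Assumption 2.1 with linearization (2), and any integer $k>1+\beta/\omega$. There are $\varepsilon_*,C>0$ such that every compatible pair with $\mathcal E:=\|(w_0,Y_0)\|_{C^k}\le\varepsilon_*$ generates a unique global $C^k$ solution of (1), (5). This solution satisfies (6) for all $p$, and

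$$
\|w(t)\|_{C^j}\le C\mathcal E\exp\Big[\Big(-\omega+\frac jk(\omega+\beta)\Big)t\Big],\qquad 0\le j\le k.\tag{7}
$$

In particular, $w$ decays exponentially in $C^1$.

If $\gamma\ge0$, every integer $k>1+\gamma/\omega_H$ is covered by a suitable choice of $\omega$ and $\beta$. Thus $k=2$ suffices whenever $\omega_H>\gamma$. If $\gamma<0$, one can take $\beta<0$, and (7) gives decay in $C^k$ for every $k\ge1$, with no loss of derivatives.

Part (i) and Proposition 2.1 need only continuous $\Sigma$ and $h$. They therefore contain the stabilization statement of [1, Theorem 3.1].

**Remark 3.1.** Compatibility places no artificial restriction on $w_0$. Suppose that $w_0$ is compatible with (1) for some input derivatives $U_0,\dots,U_k$ at $t=0$. Take the history of $\xi$ to be zero. Take $\theta$ and the history of $z$ to be the corresponding Taylor polynomials, cut off at a distance from $0$ smaller than every delay in the gains. The resulting pair is compatible, and $\|Y_0\|_{C^k}\le C(\|w_0\|_{C^k}+\sum|U_j|)$ for small data. If $w_0\in C_c^\infty(0,1)$, one can take $Y_0=0$.

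The next two theorems show that neither the rate nor the threshold can be improved.

**Theorem 3.2.** If (1) is locally stabilizable at rate $\omega$, then $\omega\le\omega_H$. Hence, under Assumption 2.1, (1) is locally stabilizable if and only if $\omega_H>0$, and $\omega_H$ is then the supremum of the achievable rates.

**Theorem 3.3.** Let $\gamma\ge0$ and $0<\omega_H<\infty$ be prescribed. There is a strictly hyperbolic plant (1) with these exponents, whose linearization satisfies the hypotheses of [1], such that the following hold for integers $k\ge1$, however the inputs are chosen.

(a) If $k<1+\gamma/\omega_H$, there are smooth data, compatible with $U=0$ and arbitrarily small in $C^k$, that admit no global $C^1$ solution.

(b) If $k=1+\gamma/\omega_H$, there is no $C^k$ ball of such compatible data on which $\|w(t)\|_{C^1}\to0$ uniformly.

(c) If $\beta<\gamma$, there is no such ball on which $\|w(t)\|_{C^k}\le Ce^{\beta t}\|w_0\|_{C^k}$.

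**Remark 3.2.** Assumption 2.2 is strictly weaker than the hypotheses of [1]. Take $n=m=d=1$, $\Sigma=0$, $h=0$, $B=\operatorname{col}(0,1)$ and $|QR|>1$. The principal part is unstable. However, $U=-Rw^+(t,1)$ brings (2) to rest in finite time, so $\omega_H=\infty$ by Theorem 3.2.

Theorems 3.2 and 3.3 are proved in Appendix D and Section VII. The proof of Theorem 3.1 has three stages.

1. Cutting the interval turns (2) into an IDE, for which we obtain two Bézout identities.
2. We modify these identities to get a controller whose atomic part is small in $\mathcal M_\beta$.
3. We show that the nonlinear solution is $O(e^{-\omega t})$ in $C^0$ and $O(e^{\beta t})$ in $C^k$, and we interpolate.

## IV. IDE Reformulation

### A. Derivation of the IDE

Cut $[0,1]$ into $J$ equal cells. Let $r_i^{(\nu)}$ and $y_i^{(\nu)}$ be the incoming and outgoing traces of $w_i$ in the $\nu$-th cell that this component crosses. The cells are connected by

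$$r^{(1)}=Ky^{(J)}+BU,\qquad r^{(\nu)}=y^{(\nu-1)}\quad(2\le\nu\le J).$$

We abbreviate this as $r=K_Jy+B_JU$, with $r,y\in\mathbb R^{NJ}$. The measurement is $z=\mathsf Cy$, where $\mathsf C$ is a coordinate projection.

**Lemma 4.1.** Let $\omega>0$. For $J$ large enough, the disconnected cells have the following properties.

(a) The equation $\partial_tw+\Lambda\partial_xw=\Sigma w+hU+a$, with initial value $w_0$ and incoming traces $r$, has a unique solution along characteristics. Uniformly in $p$ and $T$,

$$\sup_{t\le T}e^{\omega t}\|w(t)\|_{L^p}+\|w\|_{p,T}+\|y\|_{p,T}\le C\big(\|w_0\|_{L^p}+\|(r,U)\|_{p,T}+\|a\|_{p,T}\big).$$

(b) If $w_0=0$ and $a=0$, then $y=\mathsf T*r+\mathsf H*U$, where $\mathsf T$ and $\mathsf H$ are real matrices over $\mathcal M_{-\omega}$. The atomic part $\mathsf T_{\rm at}$ is diagonal and delays $r_i^{(\nu)}$ by $\tau_i/J$.

(c) For $\operatorname{Re}s\ge-\omega$, the equation $sw+\Lambda w'=\Sigma w+hU+\psi$, with incoming traces $r$, has a unique solution. Its outgoing traces are

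$$y=\widehat{\mathsf T}(s)r+\widehat{\mathsf H}(s)U+\mathsf O(s)\psi$$

for a linear map $\mathsf O(s)$. Uniformly in $s$, $\|w\|_{L^2}+|y|\le C(|r|+|U|+\|\psi\|_{L^2})$.

The proof is in Appendix A. Reconnecting the cells gives, for zero initial data, the IDE

$$
\mathsf q*y=\mathsf p*U,\qquad \mathsf q=I-\mathsf TK_J,\qquad\mathsf p=\mathsf TB_J+\mathsf H.\tag{8}
$$

### B. Stability properties of the IDE

**Proposition 4.1.** If $0<\omega<\omega_H$, there are real matrices $X_1,W_1,Z_1,Z_2$ over $\mathcal M_{-\omega}$ such that

$$
\mathsf qX_1-\mathsf pW_1=I,\qquad Z_1\mathsf q+Z_2\mathsf C=I,\qquad Z_2(\{0\})=0.\tag{9}
$$

The proof is in Appendix B. The exponent $\gamma$ enters through the next lemma.

**Lemma 4.2.** Let $\Gamma=I-\mathsf q_{\rm at}=\mathsf T_{\rm at}K_J$. If $\beta>\gamma$, then $\|\Gamma^\nu\|_\beta\to0$ geometrically as $\nu\to\infty$.

*Proof.* The weighted variations of the entries of $\Gamma^\nu$ are bounded by the entries of $\Pi^\nu$, where $\Pi=\widehat{\mathsf T_{\rm at}}(\beta)K_J^{\rm abs}$. The matrix $\Pi$ is block cyclic. One of its blocks is $\Theta_{\beta/J}K^{\rm abs}$, and the other $J-1$ equal $\Theta_{\beta/J}$. Hence $\Pi^J$ is block diagonal, with blocks similar to $K^{\rm abs}\Theta_\beta$. It follows that $\rho(\Pi)<1$. ∎

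## V. Design of the Control Law

### A. Design of the gains

**Proposition 5.1.** Let $\omega,\beta$ be as in Theorem 3.1, and let $\varepsilon_0>0$. There are admissible gains such that

$$\Delta=\begin{pmatrix}\mathsf q&-\mathsf pg\\-\ell\mathsf C&I-f\end{pmatrix}$$

is invertible over $\mathcal M_{-\omega}$, the matrix $I-f_{\rm at}$ is invertible over $\mathcal M_\beta$, and

$$
\|g_{\rm at}(I-f_{\rm at})^{-1}\ell_{\rm at}\|_\beta<\varepsilon_0.\tag{10}
$$

*Proof.* For $\nu\ge1$, set

$$X_0=\sum_{i=0}^{\nu-1}\Gamma^i,\qquad E=I-\mathsf qX_0,\qquad X=X_0+X_1E,\qquad W=W_1E.$$

Then $\mathsf qX-\mathsf pW=\mathsf qX_0+E=I$, and $E_{\rm at}=\Gamma^\nu$. Take provisionally

$$f=I-X+Z_1\mathsf pW,\qquad g=W,\qquad\ell=Z_2.$$

Since $\Gamma(\{0\})=0$, none of these gains has an atom at $0$. By (9),

$$\Delta=\begin{pmatrix}I&0\\Z_1&I\end{pmatrix}\begin{pmatrix}\mathsf q&I\\-I&0\end{pmatrix}\begin{pmatrix}I&-X\\0&I\end{pmatrix},$$

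and each factor is invertible over $\mathcal M_{-\omega}$.

As $\nu\to\infty$, Lemma 4.2 gives $g_{\rm at}\to0$ and $I-f_{\rm at}\to\sum_{i\ge0}\Gamma^i=\mathsf q_{\rm at}^{-1}$ in $\mathcal M_\beta$. Hence $(I-f_{\rm at})^{-1}$ exists for large $\nu$ and tends to $\mathsf q_{\rm at}$. Since $\ell$ does not depend on $\nu$, (10) holds for large $\nu$. Fix such a $\nu$.

The three required properties are open conditions on $(f,g,\ell)$ in $\mathcal M_{-\omega}$, because $\|\mu_{\rm at}\|_\beta\le\|\mu\|_{-\omega}$. Admissible gains are dense among the real elements with no atom at $0$. A sufficiently close admissible approximation therefore has all three properties. ∎

The choice of $\varepsilon_0$ comes from the following estimate, proved in Appendix C. Write $[u]$ for the supremum of $e^{-\beta t}|u|$ over $[0,T]$ or $[0,T]\times[0,1]$.

**Lemma 5.1.** Let $\beta>\gamma$. There are $\delta_0,C_0>0$, depending only on $\Lambda,K,\beta$, with the following property. Let $D(t,x)$ be real diagonal and $C^1$, with $|D-\Lambda|\le\delta_0$. Let $v,a,b$ be continuous, with $\partial_tv+D\partial_xv=a$ in distributions and $v_{\rm in}=Kv_{\rm out}+b$ on $[0,T]$. Then

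$$[v]\le C_0(\|v(0)\|_{L^\infty}+[a]+[b]).$$

Set $C_1=C_0(\|h\|_{L^\infty}+|B|)$. From now on, we use the gains of Proposition 5.1 with $\varepsilon_0=1/(2C_1+1)$. They depend neither on $k$ nor on the nonlinear terms.

### B. Proof of the main result

**Step 1: the linear closed loop.** Add a source $a$ to the equation in (2), and a term $b$ to its boundary condition. By Lemma 4.1 and (5),

$$\mathsf q*y-\mathsf p*U=e_0,\qquad(I-f)*\xi-\ell*\mathsf Cy=e_1,\qquad U=g*\xi+e_2.$$

Here $\|e_0\|_{p,T}\le C(\|w_0\|_{L^p}+\|a\|_{p,T}+\|b\|_{p,T})$. The terms $e_1,e_2$ contain the histories and $\theta$. They are supported in $[0,S]$, and their $L^p$ norms are at most $C\|Y_0\|_{L^p}$.

These equations have the unique solution

$$\operatorname{col}(y,\xi)=\Delta^{-1}*\operatorname{col}(e_0+\mathsf p*e_2,\,e_1),$$

which determines $U$, $r$, $w$ and $Y$. Young's inequality and Lemma 4.1(a) give, uniformly in $p$ and $T$,

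$$
\begin{aligned}
&\sup_{t\le T}e^{\omega t}\|(w,Y)(t)\|_{L^p}+\|w\|_{p,T}+\|(w_{\rm out},U)\|_{p,T}\\
&\qquad\le C\big(\|(w_0,Y_0)\|_{L^p}+\|a\|_{p,T}+\|b\|_{p,T}\big).
\end{aligned}\tag{11}
$$

This proves (i).

**Step 2: local solutions.** We use the classical local theory of the mixed problem [16]. For a prescribed $C^k$ input and compatible $C^k$ data, both small in sup norm, (1) has a unique local $C^k$ solution. It continues as long as $(w,U)$ remains small in sup norm and bounded in $C^k$.

The gains are supported away from $0$. On successive intervals of a fixed length, $\xi$ and $U$ are therefore $C^k$ functions determined by the past. Thus the same local theory applies to the closed loop.

Let $M_j(t)$ be the largest absolute value of the $(t,x)$-derivatives of $(w,U)$ of order at most $j$ on $[\max(0,t-1),t]\times[0,1]$. These functions are continuous, and the equations give $M_k(0)\le C\mathcal E$. For a small $\delta\in(0,1)$, suppose that

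$$
M_1(t)\le\delta\quad(t\le T),\qquad M_k(t)\le\delta\quad(t\le\min(1,T)).\tag{12}
$$

In the rest of the proof, constants do not depend on $T$, $\delta$ or the data.

**Step 3: decay of the low norms.** View (1) as the system of Step 1, with

$$a=(\Lambda-A(x,w))\partial_xw+F(x,w,U)-\Sigma w-hU,\qquad b=w_{\rm in}-Kw_{\rm out}-BU.$$

By (12), $|a|\le C\delta(|w|+|U|)$ and $|b|\le C\delta(|w_{\rm out}|+|U|)$ pointwise. For small $\delta$, the left side of (11) absorbs both terms. This proves (6) on $[0,T]$. Taking $p=\infty$ gives

$$
M_0(t)+\|Y(t)\|_{L^\infty}\le C\mathcal Ee^{-\omega t}.\tag{13}
$$

**Step 4: nonlinear products.** Consider a product of at least two derivatives of components of $(w,U)$, of orders $0\le\alpha_i\le k$, with $\sum\alpha_i\le k+1$. We claim that it is $O(\delta M_k(t))$ at time $t$.

This follows directly from (12) if $t\le1$, or if at most one order exceeds $1$. For $t\ge1$, the Landau–Kolmogorov inequality on a unit square gives

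$$
M_j\le CM_i^{1-\vartheta}M_k^{\vartheta},\qquad\vartheta=\frac{j-i}{k-i},\qquad i\le j\le k,\quad i<k.\tag{14}
$$

In the remaining case, apply (14) with $i=1$ to the factors of order at least $2$. There are at least two such factors, so their exponents $\vartheta$ sum to at most $(k+1-2)/(k-1)=1$. Since $M_1\le\min(\delta,M_k)$, the claim follows.

**Step 5: growth of the derivatives.** Fix $1\le j\le k$. Put $u_j=\partial_t^jw$ and $\mathcal R_j=M_{j-1}+\delta M_k$. Differentiating (1) and using Step 4, we obtain

$$\partial_tu_j+A\partial_xu_j=\Sigma u_j+hU^{(j)}+O(\delta M_k),$$
$$(u_j)_{\rm in}=K(u_j)_{\rm out}+BU^{(j)}+O(\delta M_k).$$

The remainders are continuous. For $j=k$, the first identity holds in distributions. Applying $j-1$ derivatives to $\Lambda\partial_xw=-\partial_tw+\Sigma w+hU+a$ also gives

$$
\partial_t^{j-i}\partial_x^iw=-\Lambda^{-1}\partial_t^{j-i+1}\partial_x^{i-1}w+O(\mathcal R_j),\qquad1\le i\le j.\tag{15}
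$$

We remove $\Sigma u_j$ by the usual high-frequency diagonalization. Define $P_{ii'}=\lambda_{i'}\Sigma_{ii'}/(\lambda_i-\lambda_{i'})$ if $\lambda_i\ne\lambda_{i'}$, and $P_{ii'}=0$ otherwise. Assumption 2.1 gives $\Sigma+P-\Lambda P\Lambda^{-1}=0$. Set

$$v=L(x,w)u_j+P(x)u_{j-1}=u_j+O(\mathcal R_j).$$

The matrices $L-I$ and $D-\Lambda$, and the first derivatives of $L(x,w(t,x))$, are $O(\delta)$. Using $DL=LA$ and (15), we find

$$(\partial_t+D\partial_x)(Lu_j)=\Sigma u_j+hU^{(j)}+O(\mathcal R_j),$$
$$(\partial_t+D\partial_x)(Pu_{j-1})=(P-\Lambda P\Lambda^{-1})u_j+O(\mathcal R_j).$$

Therefore

$$\partial_tv+D\partial_xv=hU^{(j)}+O(\mathcal R_j),\qquad v_{\rm in}=Kv_{\rm out}+BU^{(j)}+O(\mathcal R_j).$$

For small $\delta$, Lemma 5.1 yields

$$
[u_j]\le C_1[U^{(j)}]+C(\mathcal E+[\mathcal R_j]).\tag{16}
$$

Next, differentiate (5) $j$ times. In the smooth parts of the gains, integrate by parts; their contribution is then $O(\|Y(t)\|_{L^\infty})$. The histories and $\theta$ contribute $O(\mathcal E)$, and only for $t\le S$. By (13) and $\beta>-\omega$,

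$$[(I-f_{\rm at})*\xi^{(j)}-\ell_{\rm at}*z^{(j)}]+[U^{(j)}-g_{\rm at}*\xi^{(j)}]\le C\mathcal E.$$

Since $z^{(j)}(t)=u_j^-(t,0)$, inequality (10) gives

$$
[U^{(j)}]\le\varepsilon_0[u_j]+C\mathcal E.\tag{17}
$$

As $C_1\varepsilon_0<1/2$, (16) and (17) bound $[u_j]+[U^{(j)}]$ by $C(\mathcal E+[\mathcal R_j])$. The mixed derivatives are controlled by (15). Hence

$$[M_j]\le C(\mathcal E+[M_{j-1}]+\delta[M_k]).$$

We have $[M_0]\le C\mathcal E$ by (13), so induction on $j$ gives $[M_k]\le C\mathcal E+C\delta[M_k]$. Fixing $\delta$ small enough, we conclude that

$$
M_k(t)\le C\mathcal Ee^{\beta t},\qquad t\le T.\tag{18}
$$

**Step 6: conclusion.** For $t\ge1$, combine (13), (18) and (14) with $i=0$. For $t\le1$, use (18) alone. In both cases,

$$M_j(t)\le C\mathcal Ee^{(-\omega+j(\omega+\beta)/k)t}.$$

For $j=1$, the exponent is negative exactly when $k>1+\beta/\omega$. If $\varepsilon_*$ is small enough, (12) holds initially and improves to the same bounds with $\delta/2$. By continuity, it holds on the whole interval of existence. By (18) and Step 2, that interval is $[0,\infty)$. This proves (ii). ∎

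## VI. Application to Network Stabilization

Consider a finite network. Each edge carries a balance law of the form in (1), with distinct speeds and $\Sigma_{ii}=0$. The incoming traces at the nodes are smooth functions of all outgoing traces and of $U$, vanishing at the origin.

**Corollary 6.1.** Theorems 3.1 and 3.2 apply to every such network, after the transformation below. The controller measures only the outgoing traces at the nodes.

*Proof.* Following the cutting and folding idea used in [1], replace each edge state $w_e$ by the pair $(w_e(t,x/2),w_e(t,1-x/2))$. All node conditions now lie at $x=0$. At $x=1$, continuity at the midpoint expresses each incoming trace as an outgoing one. The result has the form (1). Its matrices $A$ and $\Sigma$ are block diagonal, and the speeds within each block are distinct. Thus Assumption 2.1 holds. ∎

Cycles and equal speeds on different edges are allowed. The pairwise consistency condition of [1] is not needed.

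## VII. Optimality of the Regularity Threshold

We prove Theorem 3.3. The example places the obstruction in a part of the plant that is linearly stable and that the input does not reach.

**Step 1: the plant.** Rescaling time multiplies $\gamma$ and $\omega_H$ by the same factor, so we may assume $\omega_H=\log3$. Put $\kappa=e^\gamma/2$. For $w^+=u\in\mathbb R^4$ and $w^-=v\in\mathbb R^4$, consider

$$\Big(\frac i5+\alpha_i\Big)\partial_tu_i+\partial_xu_i=0,\qquad\Big(1-\frac i5\Big)\partial_tv_i-\partial_xv_i=0,\qquad 1\le i\le4,$$

where $(\alpha_1,\dots,\alpha_4)=(0,u_3,0,u_4)$. The boundary conditions are

$$u_1=u_2=u_4=\kappa(v_1-v_2),\quad u_3=v_3/3\qquad\text{at }x=0,$$
$$v=u+\operatorname{col}(0,0,0,U)\qquad\text{at }x=1.$$

The input affects only $v_4$. In the linearization, the speeds are distinct, $\Sigma=0$, and every round trip takes time $1$. Since $\rho(Q^{\rm abs})=2\kappa$, the reflection exponent is $\gamma$.

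We have $Q^2=\operatorname{diag}(0,0,1/9,0)$, so the uncontrolled linearization decays like $3^{-t}$. It therefore satisfies the hypotheses of [1]. Its pair $(u_3,v_3)$ is decoupled, is not actuated, and has the eigenvalue $-\log3$. The Hautus margin is thus exactly $\log3$.

**Step 2: an exact recursion.** For $\varepsilon>0$, take the exact solution

$$u_3=\varepsilon3^{-t+3x/5},\qquad v_3=\varepsilon3^{-t+1-2x/5}.$$

Along a characteristic of $u_2$, we have $dt/dx=2/5+u_3$. Hence

$$\frac d{dx}3^{t-2x/5}=\varepsilon(\log3)3^{x/5}.$$

Put $\sigma=5\varepsilon(3^{1/5}-1)$, and take $\varepsilon$ small enough that $\sigma\le1/6$. A signal leaving $x=0$ at time $t_0$ returns through $(u_1,v_1)$ at time $t_0+1$. Through $(u_2,v_2)$, it returns at the time $t$ given by $3^{t-1}=3^{t_0}+\sigma$.

Fix $\chi\in C_c^\infty((1,2),[0,1])$ equal to $1$ on $[5/4,7/4]$. For an integer $\nu\ge2$ and $\eta>0$, set

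$$\Omega=3^{\nu-1}\pi/\sigma,\qquad\zeta_0(X)=\eta\chi(X)\sin(\Omega X).$$

Take $v_1(0,x)=\kappa^{-1}\zeta_0(3^{4x/5})$, and let $u_1,u_2,u_4,v_2,v_4$ vanish initially. Since $3^{4/5}>2$, these data are compatible with $U=0$ to all orders. Moreover,

$$\|w_0\|_{C^k}\le C(\varepsilon+\eta\Omega^k).$$

Let $\zeta(t)=u_1(t,0)$. Define $\zeta_j(X)=\zeta(j+\log_3X)$ on $[1,3]$, extended by zero. This agrees with the function $\zeta_0$ above. As long as a $C^1$ solution exists, the two return times give

$$\zeta_{j+1}(X)=\kappa\big(\zeta_j(X)-\zeta_j(X-3^{-j}\sigma)\big).$$

Here all supports stay in $(1,9/4)$, because the shifts sum to at most $1/4$.

For $j<\nu$, the number $\Omega3^{-j}\sigma$ is an odd multiple of $\pi$. The two waves, which cancel in the linearization, now add up:

$$
\zeta_\nu(X)=e^{\gamma\nu}\eta\sin(\Omega X),\qquad 3/2\le X\le7/4.\tag{19}
$$

This interval contains a full period, and $X\log3>1$ on it. Thus there is $t_\nu\in(\nu,\nu+1)$ with

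$$
\zeta'(t_\nu)\le-e^{\gamma\nu}\eta\Omega.\tag{20}
$$

**Step 3: proof of (a).** Choose $\eta=2e^{-\gamma\nu}/\Omega$. Since $\gamma>(k-1)\log3$, we have $\eta\Omega^k\to0$ as $\nu\to\infty$ with $\varepsilon$ fixed. The data can therefore be made arbitrarily small in $C^k$. Also, $|\zeta|\le C/\Omega$ up to time $\nu+2$.

The component $u_4$ equals $\zeta(t_0)$ on the line $t=t_0+(4/5+\zeta(t_0))x$. By (20), $\zeta'(t_\nu)\le-2$. Two such lines starting near $t_\nu$ therefore meet at some $x<1$, before time $\nu+2$, and they carry different values. No $C^1$ solution exists up to that time.

**Step 4: proof of (b) and (c).** Choose $\eta=\varepsilon\Omega^{-k}$, so that $\|w_0\|_{C^k}\le C\varepsilon$ for every $\nu$. Note that $\zeta^{(j)}(t)=(-5)^j\partial_x^ju_1(t,0)$.

If $\gamma=(k-1)\log3$, then (20) gives $|\zeta'(t_\nu)|\ge\varepsilon(3\sigma/\pi)^{k-1}$. This bound does not depend on $\nu$, which proves (b).

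For any $k$, (19) gives $\sup_{\nu\le t\le\nu+1}\|w(t)\|_{C^k}\ge c\,\varepsilon e^{\gamma\nu}$, with $c>0$ independent of $\nu$. This proves (c). ∎

## Conclusion

Under Assumption 2.1, the uniform Hautus inequality for the linearization decides local stabilizability of a quasilinear balance law, in the sense of Definition 2.1. A linear controller measuring one boundary suffices for compatible data that are small in $C^k$ with $k>1+\gamma/\omega_H$. This threshold is optimal over the plants with given $\gamma\ge0$ and finite $\omega_H$, although an individual plant may need less regularity. We give no lower bound on the basin of attraction, and we make no claim of robustness to delays in the loop.

## Appendix A. Proof of Lemma 4.1

Let $t_i(x)\le\tau_i/J$ be the time the $i$-th characteristic takes to reach $x$ from the entrance of its cell. Define

$$(\mathcal Va)_i(t,x)=\int_0^{\min(t,t_i(x))}a_i(t-\eta,x-\lambda_i\eta)\,d\eta.$$

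The cell problem reads $w=w^{\rm free}+\mathcal V(\Sigma w+hU+a)$, where $w^{\rm free}$ is the free transport of $(w_0,r)$.

By Minkowski's inequality, $\mathcal V$ has norm $O(1/J)$ for $\|\cdot\|_{p,T}$, uniformly in $p$ and $T$. For large $J$, the Neumann series gives existence, uniqueness and the bound on $\|w\|_{p,T}$. By the Minkowski and Hölder inequalities, the weighted $L^p$ norm of $\mathcal Va$ on a line $t=\text{const}$ or $x=\text{const}$ is at most $C\|a\|_{p,T}$. This proves (a).

In the response of $y$ to $r$, the term of order $\nu$ is a sum, over indices $i_0,\dots,i_\nu$, of integrals

$$\int\Sigma_{i_\nu i_{\nu-1}}(x_\nu)\cdots\Sigma_{i_1i_0}(x_1)\,r_{i_0}(t-\eta)\,\frac{dx_1\cdots dx_\nu}{|\lambda_{i_1}\cdots\lambda_{i_\nu}|},\qquad\eta=\sum_{j=0}^\nu\frac{x_{j+1}-x_j}{\lambda_{i_j}}.$$

All the points lie in one cell. The points $x_0$ and $x_{\nu+1}$ are the entrance and the exit, and each summand of $\eta$ is nonnegative. This term is a convolution with a measure whose entries have weighted variation at most $C(C/J)^\nu$. The series converges for large $J$.

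The term $\nu=0$ is the stated pure delay. For $\nu\ge1$, a nonzero integrand requires $\lambda_{i_0}\ne\lambda_{i_1}$, by Assumption 2.1. Then $\eta$ is a nonconstant affine function of $x_1$, so the measure is absolutely continuous.

The response to $U$ has the same form, with an extra factor $h(x_0)/|\lambda_{i_0}|$ and an integration in $x_0$. Its terms are absolutely continuous because $\partial\eta/\partial x_0\ne0$. This proves (b).

For (c), use the same series with

$$(\mathcal V_s\psi)_i(x)=\int_0^{t_i(x)}e^{-s\eta}\psi_i(x-\lambda_i\eta)\,d\eta.$$

Uniformly for $\operatorname{Re}s\ge-\omega$, this operator has norm $O(1/J)$ on $L^2$ and is bounded from $L^2$ to $L^\infty$. The terms of the series are the Laplace transforms of those above. ∎

## Appendix B. IDE Related Results

We use the following classical corona theorem; see [17, §4.18], [11], [12].

**Lemma B.1.** Let $\mathsf M$ be a real matrix over $\mathcal M_a$. If $\widehat{\mathsf M}(s)$ has right inverses that are uniformly bounded on $\operatorname{Re}s\ge a$, then $\mathsf M$ has a real right inverse over $\mathcal M_a$. The same holds for left inverses.

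*Proof.* We recall the argument, with $a=0$. A character of $\mathcal M_0$ that does not vanish on $L^1$ is evaluation of the Laplace transform at some $s$ with $\operatorname{Re}s\ge0$. Any other character is either $\mu\mapsto\mu(\{0\})$ or $\mu\mapsto\sum_t\mu(\{t\})e^{-\sigma t}\chi(t)$, where $\sigma\ge0$ and $\chi$ is a character of the discrete group $\mathbb R$. By Kronecker's theorem and the Riemann–Lebesgue lemma, these are limits of evaluations.

By the Cauchy–Binet formula, the maximal square submatrices $\mathsf M_\iota$ satisfy $\sum_\iota|\det\widehat{\mathsf M}_\iota(s)|^2\ge c>0$. So no character annihilates all their determinants, and $\sum_\iota c_\iota\det\mathsf M_\iota=1$ for some $c_\iota\in\mathcal M_0$. Summing the matrices $c_\iota\operatorname{adj}\mathsf M_\iota$, padded with zero rows, gives a right inverse. Take its real part. Left inverses follow by transposition. ∎

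### A. Proof of Proposition 4.1

We apply Lemma B.1 to $[\mathsf q,-\mathsf p]$ and to $\operatorname{col}(\mathsf q,\mathsf C)$. Since $\widehat{\mathsf q}(s)\to I$ uniformly as $\operatorname{Re}s\to\infty$, it suffices to consider a strip $-\omega\le\operatorname{Re}s\le s_0$. All constants below are uniform in that strip.

*Right inverse.* Let $\eta\in\mathbb C^{NJ}$. On each cell, let $v_i$ be $e^{-sx/\lambda_i}$ times an affine function, chosen so that $v$ has incoming traces $0$ and outgoing traces $\eta$. Then $\psi=sv+\Lambda v'-\Sigma v$, computed cell by cell, satisfies $\mathsf O(s)\psi=\eta$ and $\|\psi\|_{L^2}\le C|\eta|$.

By (4) and the Riesz representation theorem, there is $(w,U)\in L^2\times\mathbb C^d$, of norm at most $C|\eta|$, such that

$$\langle\psi,\varphi\rangle=\langle w,(\bar s-\mathcal A^*)\varphi\rangle-\langle U,\mathcal B^*\varphi\rangle,\qquad\varphi\in D(\mathcal A^*).$$

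Compactly supported $\varphi$ give $sw+\Lambda w'=\Sigma w+hU+\psi$, so $w\in H^1$. Since $\operatorname{tr}\varphi$ is arbitrary, (3) then gives $w_{\rm in}=Kw_{\rm out}+BU$.

The equation bounds $e^{sx/\lambda_i}w_i$ in $H^1$ by $C|\eta|$. Hence the outgoing traces satisfy $|y|\le C|\eta|$. By Lemma 4.1(c), $\widehat{\mathsf q}y-\widehat{\mathsf p}U=\eta$, as required.

*Left inverse.* Given $y\in\mathbb C^{NJ}$, solve $sv+\Lambda v'=\Sigma v$ on the cells with incoming traces $K_Jy$. The outgoing traces are $y-\widehat{\mathsf q}y$. Thus the jumps of $v$ between cells are $O(|\widehat{\mathsf q}y|)$, and

$$v^+(0)=Q\mathsf Cy,\qquad v^-(0)=\mathsf C(y-\widehat{\mathsf q}y).$$

The functions $e^{sx/\lambda_i}v_i$ solve a linear ODE with uniformly bounded coefficients. Gronwall's inequality gives $\|v\|_{L^\infty}\le C(|\widehat{\mathsf q}y|+|\mathsf Cy|)$. Therefore $|y|\le C(|\widehat{\mathsf q}y|+|\mathsf Cy|)$.

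Lemma B.1 now gives both Bézout identities. Finally, replace $(Z_1,Z_2)$ by $(I+(I-\mathsf q)Z_1,\,(I-\mathsf q)Z_2)$. This preserves the second identity and removes the atom of $Z_2$ at $0$. ∎

### B. Proof of Proposition 2.1

Let $0<\omega<\min(\omega_1,\omega_2)$. The system with $\Sigma=0$ and no input satisfies (4), by its resolvent bound. Applying the right-inverse argument above to that system shows that $\widehat{\mathsf q_{\rm at}}(s)^{-1}$ is bounded on $\operatorname{Re}s\ge-\omega$. By the Riemann–Lebesgue lemma, $\widehat{\mathsf q}(s)^{-1}$ is bounded outside a compact subset of this half-plane.

For such $s$ and any $\psi\in L^2$, apply Lemma 4.1(c) with $U=0$ and $r=K_J\widehat{\mathsf q}(s)^{-1}\mathsf O(s)\psi$. This solves $(s-\mathcal A)w=\psi$ with $\|w\|_{L^2}\le C\|\psi\|_{L^2}$. By duality, (4) holds outside a compact set.

Suppose that (4) fails on that compact set. Then there are $s_\nu\to s$ and unit vectors $\varphi_\nu$ with $(s_\nu-\mathcal A^*)\varphi_\nu\to0$ and $\mathcal B^*\varphi_\nu\to0$. The $\varphi_\nu$ are bounded in $H^1$, so a subsequence converges uniformly, and weakly in $H^1$. Its limit is a nonzero element of $\ker(s-\mathcal A^*)\cap\ker\mathcal B^*$, a contradiction. ∎

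## Appendix C. Proof of Lemma 5.1

Since $\rho(K^{\rm abs}\Theta_\beta)<1$, the vector $c=\sum_{\nu\ge0}(K^{\rm abs}\Theta_\beta)^\nu\mathbf 1$ is well defined and positive. It satisfies $K^{\rm abs}\Theta_\beta c\le\vartheta c$ for some $\vartheta<1$. Put

$$\mathsf r=\max_i\,[v_{{\rm in},i}]/c_i,\qquad\mathsf d=\|v(0)\|_{L^\infty}+[a]+[b].$$

As $D$ is $C^1$, the equation holds along characteristics. A full crossing by the $i$-th family takes time $\tau_i+O(\delta_0)$. Tracing back to the incoming boundary or to $t=0$ gives

$$[v_{{\rm out},i}]\le(1+C\delta_0)e^{-\beta\tau_i}c_i\mathsf r+C\mathsf d.$$

The boundary condition then yields $\mathsf r\le(1+C\delta_0)\vartheta\mathsf r+C\mathsf d$. For small $\delta_0$, this gives $\mathsf r\le C\mathsf d$. Tracing back from an arbitrary point gives $[v]\le C(\mathsf r+\mathsf d)$, and the lemma follows. ∎

## Appendix D. Proof of Theorem 3.2

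Take the solutions of Definition 2.1, and put $\delta_\varepsilon=\sup_t(\|w(t)\|_{C^1}+|U(t)|)$. Let $a,b$ be the remainders from Step 3 of Section V-B. Since $|w_{\rm out}|^2\le C\|w\|_{L^2}\|w\|_{H^1}$, we have

$$\|a(t)\|_{L^2}+|b(t)|\le C\delta_\varepsilon(\|w(t)\|_{L^2}+|U(t)|).$$

For $\varphi\in D(\mathcal A^*)$, identity (3) gives

$$\frac d{dt}\langle w,\varphi\rangle=\langle w,\mathcal A^*\varphi\rangle+\langle U,\mathcal B^*\varphi\rangle+\langle a,\varphi\rangle+\langle b,\operatorname{tr}\varphi\rangle.$$

Let $\operatorname{Re}s\ge-\omega'$, with $\omega'<\omega$. Multiply by $e^{-st}$, integrate over $(0,\infty)$ and divide by $\varepsilon$. The Cauchy–Schwarz inequality gives

$$|\langle\psi,\varphi\rangle|\le C_{\omega'}\|\psi\|_{L^2}\big(\|(\bar s-\mathcal A^*)\varphi\|_{L^2}+|\mathcal B^*\varphi|+\delta_\varepsilon\|\varphi\|_{H^1}\big).$$

Let $\varepsilon\to0$, and then take the supremum over $\psi$. This gives (4) for every $\omega'<\omega$, so $\omega\le\omega_H$.

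Conversely, Theorem 3.1(ii) with $Y_0=0$ gives local stabilizability at every rate $0<\omega<\omega_H$. ∎
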